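\documentclass{article}
\usepackage{mathtools,amsfonts,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\fold}{fold}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\TV}{TV}

\title{Decentralized Sampling over a Directed Graph\\ with Unknown Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Decentralized Langevin algorithms reach the right posterior only if all agents have the same influence. This is arranged by doubly stochastic weights or, on directed graphs, by push-sum, which requires every agent to know how many others hear it. We show that posterior sampling needs no balancing. In our algorithm each agent averages what it hears with arbitrary row-stochastic weights, adds Gaussian noise, and clips the result to a private random box, which it occasionally redraws. For any Lipschitz potentials on a cube, convex or not, and from any initial state, every agent comes within $\tilde O(\sqrt\alpha)$ of the unweighted posterior in Wasserstein distance and stays there, where $\alpha$ is the step size. The weights may be unknown and time-varying, the links may be noisy, and the agents use no identifiers, common clock or auxiliary messages. We also determine the cost of unknown out-degrees for arbitrary algorithms. For strongly log-concave targets with condition number $\kappa\ge2$ and heterogeneity $\Lambda\ge\max\{d,\kappa\}$, on networks with flooding time $D$ and a shared random seed, $\tilde\Theta(D\kappa\Lambda)$ rounds of one-bit broadcasts are necessary and sufficient.
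\end{abstract}

\section{Introduction}
In decentralized Bayesian inference, $m$ agents each hold part of a data set and exchange messages along the edges of a graph. When the agents are mobile or communicate by radio, the edges are one-way and change over time. Kolesov and Kungurtsev~\cite{KK} brought Langevin dynamics to such \emph{time-varying directed} graphs, with robustness to communication crashes as a motivation. Their method rests on push-sum~\cite{NO}, in which a sender divides its message by its current number of listeners.

As an illustration of the difficulty, suppose that agent 1 is heard by agents 2 and 3, and that its link to agent 2 crashes. The link is one-way, so agent 1 receives no notice and goes on dividing by the wrong number. An agent can always average the messages it \emph{receives}. But the resulting matrices are only row-stochastic, and they give the agents unequal influence.

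The task is to sample from the posterior
\[
\pi(dx)\propto e^{-U(x)}\,dx,\qquad U(x)=\sum_{i=1}^m U_i(x),
\]
where only agent $i$ knows $U_i$, its negative log-likelihood plus a share of the negative log-prior. If agent $i$ has influence $w_i$, local Langevin steps give the consensus value a drift $-\sum_iw_i\nabla U_i$ and a noise variance $2\sum_iw_i^2$. The corresponding equilibrium is proportional to $\exp(-\sum_iw_iU_i/\sum_iw_i^2)$, which has the wrong mode and the wrong temperature. Nor can agent $i$ divide by $w_i$, because on a time-varying graph $w_i$ depends on the future of the network.

Our starting point is that the effect of a force depends on the influence of the agent applying it, while the effect of a \emph{wall} does not. An agent that refuses to leave a set keeps the consensus value near that set, however small its positive weight. We therefore write each factor $e^{-U_i}$ as a mixture of indicator functions of boxes, and replace the gradient step by clipping to a random box. The consensus value then follows a reflected random walk. The network determines the speed of this walk, but not its equilibrium.

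Theorem~\ref{th:main} makes this quantitative. Its corollaries give convergence at rate $t^{-1/2}$ up to logarithms, global minimization of $U$, and sampling over noisy links. Theorems~\ref{th:veto} and~\ref{th:lower} then give matching bounds on the cost of sampling without out-degrees when arbitrary digital messages are allowed.

We write $|\cdot|$ for the maximum norm and $\|\cdot\|$ for the Euclidean norm of a vector or the $L^2$ norm of a function. A \emph{box} is a product of closed intervals. Except in the last two theorems we assume the following.

\begin{assumption}\label{as:pot}
The parameter space is $\X=[-R,R]^d$ with $R\ge1$, and $|U_i(x)-U_i(y)|\le|x-y|$ for all $i$ and all $x,y\in\X$.
\end{assumption}

A known Lipschitz bound $G\ge1$ is reduced to $1$ by a change of units, which replaces $R$ by $GR$. No convexity is assumed.

\section{Background}
\subsection{The network structure}
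In round $t$ the agents communicate over a directed graph $\mathcal G(t)$ with self-loops. The mixing matrix $A(t)$ is nonnegative, and $A_{ij}(t)=0$ unless $i$ hears $j$.

\begin{assumption}\label{as:net}
Each $A(t)$ is row-stochastic. There are $D\ge1$ and $\delta>0$ such that all entries of $A(t+D-1)\cdots A(t)$ are at least $\delta$, for every $t$.
\end{assumption}

The graphs are \emph{$B$-strongly-connected} if their union over each window $kB\le t<(k+1)B$ is strongly connected. In that case equal weights on in-neighbors satisfy the assumption with $D=mB$ and $\delta=m^{-mB}$. The graphs have \emph{flooding time} at most $D$ if a message relayed from any agent, starting in any round, reaches everybody within $D$ rounds. This follows from Assumption~\ref{as:net}.

\subsection{Elements of spectral theory}
Every $D$ rounds of averaging shrink the range of a vector by a factor $1-\delta$. Hence all rows of $A(u)\cdots A(t)$ converge, as $u\to\infty$, to one probability vector $w(t)^\top$, and
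\begin{equation}\label{eq:w}
w(t+1)^\top A(t)=w(t)^\top .
\end{equation}
These are the influences. They appear only in the analysis.

Let $\psi\in(0,1]$ be an isoperimetric constant of $\pi$. That is, every measurable partition $S_1,S_2,S_3$ of $\X$ satisfies
\begin{equation}\label{eq:iso}
\pi(S_3)\ge\psi\,\dist(S_1,S_2)\min\{\pi(S_1),\pi(S_2)\},
\end{equation}
with distance in $|\cdot|$. For convex $U$ one can take $\psi=1/(R\sqrt d)$~\cite{LS}. Comparison with the uniform law shows that $\psi=e^{-2mR}/(R\sqrt d)$ is always valid.

For a $\pi$-reversible kernel $P$, put $Q(S)=\int_SP(x,S^c)\,\pi(dx)$. If $Q(S)\ge\phi\,\pi(S)$ whenever $\pi(S)\le1/2$, then the spectral gap of $P$ is at least $\phi^2/8$~\cite{LaS}. We bound $Q$ in the usual way. Suppose that $P(x,\cdot)$ and $P(y,\cdot)$ are within $1/2$ in total variation whenever $x,y\in\Omega$ are within distance $r$. Then
\[
S_1=\{x\in S\cap\Omega:P(x,S^c)<\tfrac14\},\qquad S_2=\{x\in\Omega\setminus S:P(x,S)<\tfrac14\}
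\]
are at distance at least $r$. Since $Q(S)=Q(S^c)$, the remaining set $S_3$ satisfies
\begin{equation}\label{eq:flow}
Q(S)\ge\tfrac18\big(\pi(S_3)-\pi(\Omega^c)\big).
\end{equation}

\subsection{Previous Work}
Decentralized Langevin methods for undirected graphs were analyzed in~\cite{K20,GGHZ,PBGG}. For strongly convex potentials and time-varying symmetric, doubly stochastic matrices, Bajwa et al.~\cite{DIG} obtain a $W_2$ error of order $\sqrt\alpha$, and hence accuracy $\varepsilon$ in $\tilde O(\varepsilon^{-2})$ rounds. The directed method of~\cite{KK} needs strong convexity and column-stochastic matrices. We know of no earlier sampler for unknown time-varying row-stochastic weights.

Without out-degrees, deterministic anonymous agents cannot even compute an average~\cite{HT}. Liang, Song and Yuan~\cite{PULM} recently obtained exact optimization with time-varying row-stochastic matrices. Their agents know $m$, carry distinct indices and exchange $m$ additional numbers per round. Anonymous agents can estimate sums by flooding minima of exponential variables~\cite{MS,CL}, using order $\varepsilon^{-2}$ numbers for relative accuracy $\varepsilon$. Both approaches restore a balanced sum through additional messages. Our main algorithm sends only the current state and never computes such a sum.

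Several of our ingredients are borrowed. Using one auxiliary variable per factor is the product slice sampler~\cite{ES,DWW}. Randomly placed intervals and boxes appear in slice sampling~\cite{Neal}, and Whitney cubes were used for sampling convex bodies in~\cite{NRS}. It is known that projected consensus finds a point of a fixed intersection without balanced weights~\cite{LR}. The acceptance rule in Theorem~\ref{th:veto} is the factorized Metropolis filter~\cite{MKK}; a related federated method is~\cite{BD}. Its analysis follows the conductance profile arguments of~\cite{GMT,CDWY,ALPW}. Theorem~\ref{th:lower} adapts a reduction that Kuhn and Oshman~\cite{KO} devised for counting in directed networks.

\subsection{Probability Distances}
We use the total variation distance $\TV(\mu,\nu)=\inf\PP(X\ne Y)$ and the Wasserstein distance $W_1(\mu,\nu)=\inf\E|X-Y|$, where the infima run over couplings of $\mu$ and $\nu$. A coupling that attains the first is called maximal. With $\chi^2(\mu|\nu)=\int(d\mu/d\nu-1)^2d\nu$ we have $\TV\le\sqrt{\chi^2}$.

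\section{Algorithm}\label{s:alg}
\paragraph{Drawing a box.} To draw a box at $x\in\X$, agent $i$ samples an exponential variable $E$ of mean one and an independent uniform shift $s\in[0,1)^d$. It sets $H=U_i(x)+E$. The \emph{cells} of level $k\ge0$ are the cubes $s+2^{-k}(n+[0,1)^d)$, $n\in\mathbb Z^d$, that meet $\X$. The box of a cell is its closure intersected with $\X$. A cell of level $k$ is \emph{admissible} if the center $c$ of its box satisfies
\[
U_i(c)+2^{-k-1}\le H .
\]
The agent returns the box of the largest admissible cell containing $x$. We call its law $q_i(x,\cdot)$. The cell of level $k$ containing $x$ is admissible once $2^{-k}\le E$. A draw therefore tests at most three cells on average.

\paragraph{The iteration.} Agent $i$ stores a box $K_i\subseteq\X$ and a point $X_i(t)\in K_i$. Their initial values are otherwise arbitrary. In round $t$ it performs
\begin{equation}\label{eq:alg}
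\begin{cases}
\text{with probability }p_i(t),\text{ redraw }K_i\sim q_i(X_i(t),\cdot),\\[2pt]
X_i(t+1)=\clip_{K_i}\Big(\sum_jA_{ij}(t)X_j(t)+n_i(t)\Big).
\end{cases}
\end{equation}
Here $\clip_K$ is the coordinatewise projection on $K$, and the noises $n_i(t)\sim\mathcal N(0,\alpha_i(t)I)$ are independent. The boxes are never transmitted.

The simplest choice is $p_i(t)=\alpha_i(t)=\alpha$. The agents need not coordinate these numbers, and we assume only that they are nonrandom and satisfy
\[
\alpha\le p_i(t),\,\alpha_i(t)\le C_0\alpha\le\tfrac13 .
\]
The matrices $A(t)$ are arbitrary but fixed in advance, unless stated otherwise.

\paragraph{A one-bit variant.} Suppose that the agents share a clock and a random seed, and know a bound $D$ on the flooding time. Then refusals can be sent explicitly. All agents hold the same $x\in\mathbb R^d$. In one step they use the seed to stay put with probability $1/2$, and otherwise to propose $y\sim\mathcal N(x,h^2I)$. Agent $i$ privately vetoes with probability $1-e^{-(U_i(y)-U_i(x))_+}$. For $D$ rounds, every agent broadcasts whether it has issued or heard a veto. If there is none, all move to $y$. We call this the \emph{veto algorithm}.

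\section{Theoretical Results}
We state four lemmas, the convergence theorem that they yield, and then the complexity bounds. All proofs are in the Appendix. The letters $c,C$ denote positive constants that depend at most on $C_0$. For $0<r\le1$ let $\omega(r)=4dr\log(e/r)$.

\begin{lemma}\label{lem:box}
(a) There is a $\sigma$-finite measure $\nu_i$ on boxes such that, for all $x\in\X$,
\[
q_i(x,dK)=e^{U_i(x)}\mathbf 1\{x\in K\}\,\nu_i(dK).
\]
(b) A box drawn at $x$ contains $\{y\in\X:|y-x|\le\rho\}$ for a random \emph{margin} $\rho$. The law of $\rho$ depends only on $d$, and $\PP(\rho<r)\le\omega(r)$.

\noindent(c) If $|x-y|\le r\le1$, then $\TV(q_i(x,\cdot),q_i(y,\cdot))\le\omega(r)$.
\end{lemma}

By (a), with $\mathcal Z=\int_\X e^{-U}$, we have the identity
\begin{equation}\label{eq:lift}
\tilde\pi:=\pi(dz)\prod_iq_i(z,dK_i)=\frac1{\mathcal Z}\,\mathbf 1\Big\{z\in\bigcap_iK_i\Big\}\,dz\prod_i\nu_i(dK_i).
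\end{equation}
So under $\tilde\pi$, given the boxes, $z$ is uniform on their intersection.

Let $\fold_{[a,b]}$ be the identity on $[a,b]$, extended to $\mathbb R$ by repeated reflection at $a$ and $b$. For boxes it acts coordinatewise. The \emph{reference chain} has state $(Z,K_1,\dots,K_m)$. In round $t$ it redraws each $K_i$ from $q_i(Z(t),\cdot)$ with probability $p_i(t)$, and then sets
\begin{equation}\label{eq:ref}
Z(t+1)=\fold_{\bigcap_iK_i}\big(Z(t)+\zeta(t)\big),\qquad\zeta(t)=\sum_iw_i(t+1)n_i(t).
\end{equation}
The network enters only through the variance $\sum_iw_i(t+1)^2\alpha_i(t)\ge\alpha/m$ of the coordinates of $\zeta(t)$.

\begin{lemma}\label{lem:gap}
Every round of the reference chain preserves $\tilde\pi$, and multiplies the $\chi^2$ divergence from $\tilde\pi$ by at most $1-c\alpha\psi^2/(m^3d^2\log^2(2md))$.
\end{lemma}

The next two lemmas are deterministic. Let $\Delta(t)=\max_{i,j}|X_i(t)-X_j(t)|$ and $\bar X(t)=\sum_iw_i(t)X_i(t)$. Define the noise accumulated since time $t$ by
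\[
W^t(t)=0,\qquad W^t(u+1)=A(u)W^t(u)+n(u).
\]
The noise is \emph{$\sigma$-bounded} on a time interval if $|W_i^t(u)|\le\sigma$ for all $i$ and all $t\le u\le t+D$ in that interval. In particular $|n_i(t)|\le\sigma$.

\begin{lemma}\label{lem:cons}
Suppose that the same boxes are used in rounds $t,\dots,t+k-1$ and that the noise is $\sigma$-bounded. With $g=\max_{i,j}\dist(K_i,K_j)$,
\[
\Delta(t+k)\le(1-\delta)^{\lfloor k/D\rfloor}\Delta(t)+g+8\sigma/\delta .
\]
\end{lemma}

\begin{lemma}\label{lem:track}
Suppose that \eqref{eq:alg} and \eqref{eq:ref} use the same boxes in rounds $t_0,\dots,t_1-1$. Suppose also that $|n_i(t)|\le\eta$ in these rounds and that $\Delta(t)\le2\eta$ for $t_0\le t\le t_1$. Then
\[
|\bar X(t_1)-Z(t_1)|\le\max\big\{|\bar X(t_0)-Z(t_0)|,\ 3\eta\big\}.
\]
\end{lemma}

Thus the discrepancy does not accumulate, however often the walls are hit. This leads to the main result.

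\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:pot} and~\ref{as:net} hold, and put $T=m^4d^3R\,\psi^{-2}$ and $\ell=\log(1/\alpha)$. For every initial state and every $t\ge CT\ell^3/\alpha$, the iterates~\eqref{eq:alg} can be coupled with a variable $Z\sim\pi$ so that
\[
\E\max_i|X_i(t)-Z|\le C\,mdRT\,\ell^5\,\frac{\sqrt{D\alpha}}{\delta}.
\]
If all agents add the same noise $n(t)\sim\mathcal N(0,\alpha I)$, the bound holds even when an adversary chooses each $A(t)$, subject to Assumption~\ref{as:net}, after seeing the whole past.
\end{theorem}

For convex $U$, accuracy $\varepsilon$ in $W_1$ therefore takes $\mathrm{poly}(m,d,R)\,D\delta^{-2}\varepsilon^{-2}$ rounds, up to logarithms. The agents consult their data only when they redraw, so the expected number of evaluations of $U_i$ is polylogarithmic in $1/\varepsilon$. The smooth, strongly convex potentials on $\mathbb R^d$ of~\cite{KK} are covered by restriction to a cube of side $O(\sqrt{\log(1/\varepsilon)})$. This changes $\pi$ by at most $\varepsilon$ in $W_1$, and gives $R=O(\log(1/\varepsilon))$ after rescaling.

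In the two corollaries, the implied constants depend on the problem and the network. The agents need not know $m$, $D$ or $\delta$.

\begin{corollary}\label{cor:exact}
Run~\eqref{eq:alg} in stages $k=2,3,\dots$, with $p_i=\alpha_i=2^{-k}$ in stage $k$. Let $t_k$ be the end of stage $k$.

\noindent(a) If stage $k$ lasts $k^42^k$ rounds, then $W_1(\mathrm{Law}(X_i(t_k)),\pi)=O(t_k^{-1/2}\log^7t_k)$.

\noindent(b) If stage $k$ lasts $3^k$ rounds and uses the potentials $\sqrt k\,U_i$, in rescaled units, then $\E\,U(X_i(t_k))\to\min_\X U$.
\end{corollary}

The noise may also be supplied by the links themselves.

\begin{corollary}\label{cor:noise}
Let the graphs be $B$-strongly-connected, with row-stochastic weights at least $a>0$ on all edges. Suppose that agent $i$ observes only
\[
Y_i(t)=\sum_jA_{ij}(t)X_j(t)+\sqrt{v_i(t)}\,\xi_i(t),
\]
where the $\xi_i(t)$ are independent standard Gaussian vectors and the unknown variances $v_i(t)$ lie in a fixed compact subset of $(0,\infty)$. Let it redraw with probability $\theta^2$ and set $X_i(t+1)=\clip_{K_i}((1-\theta)X_i(t)+\theta Y_i(t))$. For small $\theta$, at all times after $O(\theta^{-2}\log^3(1/\theta))$ rounds,
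\[
W_1(\mathrm{Law}(X_i(t)),\pi)=O\big(\sqrt\theta\,\log^5(1/\theta)\big).
\]
\end{corollary}

The factor $1/\delta$ can be exponential in $m$, as it is for push-sum. The veto algorithm avoids it. Let $\mathcal C(\kappa,\Lambda)$ be the class of problems on $\mathbb R^d$, with any number of agents, in which each $U_i$ is convex with $L_i$-Lipschitz gradient, $U$ is $1$-strongly convex, and
\[
\sum_iL_i\le\kappa,\qquad\sum_i\big(U_i(0)-\inf U_i\big)\le\Lambda .
\]
The heterogeneity $\Lambda$ measures how far the origin is from minimizing all the $U_i$ at once.

\begin{theorem}\label{th:veto}
Let $\varepsilon\le1/2$ and $\Gamma=\Lambda+d\log(2\kappa)+\log(1/\varepsilon)$. Start the veto algorithm from $\mathcal N(0,I/(2\kappa))$, with $h^2=c/(\kappa\Gamma)$ for a suitable constant $c$. For every problem in $\mathcal C(\kappa,\Lambda)$ and every graph sequence with flooding time at most $D$, the common state is within $\varepsilon$ of $\pi$ in total variation after $CD\kappa\Gamma\log(\Gamma/\varepsilon)$ rounds.
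\end{theorem}

For the lower bound we allow any algorithm in which each agent broadcasts $b$ bits per round, receives all messages of its in-neighbors, and is not told who hears it. The agents may have shared randomness, distinct identifiers, knowledge of $m$ and unlimited computing power.

\begin{theorem}\label{th:lower}
Let $\Lambda\ge\kappa\ge2$, $\kappa\Lambda\ge C$ and $D\ge3$. Suppose that such an algorithm gives every agent an output within $1/10$ of $\pi$ in total variation, for every problem in $\mathcal C(\kappa,\Lambda)$ and every graph sequence with flooding time at most $D$. Then it needs at least $cD\kappa\Lambda/b$ rounds.
\end{theorem}

For $b=1$ and $\Lambda\ge\max\{d,\kappa\}$, the two theorems match up to logarithms in $D$, $\kappa$ and $\Lambda$ simultaneously. In particular, the factor $\kappa$ cannot be accelerated to $\sqrt\kappa$ in this model.

\section{Conclusion}
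Plain averaging over a time-varying directed graph can sample the unweighted posterior, provided that each agent acts on the consensus through random walls. The agents need not know or correct their influence, their relative step sizes or the noise level of their links.

Theorem~\ref{th:main} has limitations. It uses exact function values and a known Lipschitz bound, it is stated in $W_1$, and its powers of $m$ and $d$ are large and probably not sharp. We have not tested the method numerically. It would be natural to replace boxes by better adapted convex sets, such as the sublevel sets of convex $U_i$, and to allow minibatch estimates of the potentials.

\section{Appendix: Proofs of Theoretical Results}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
(a) Admissibility depends only on $(s,H)$. Let $\mathcal M(s,H)$ be the family of boxes of the admissible cells that lie in no larger admissible cell. Define
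\[
\nu_i(\mathcal A)=\int_{[0,1)^d}\int_{\mathbb R}e^{-H}\,\#\big(\mathcal M(s,H)\cap\mathcal A\big)\,dH\,ds .
\]
Fix $x$. For almost every $s$ it lies on no cell boundary. By the Lipschitz bound, $U_i\le H$ on the box of an admissible cell. So $x$ belongs to no member of $\mathcal M(s,H)$ if $H<U_i(x)$. If $H>U_i(x)$, it belongs to exactly one, which is the box returned. The level $H$ has density $e^{U_i(x)-H}$ on $(U_i(x),\infty)$, and the formula follows. The measure is $\sigma$-finite because almost every box contains a rational point.

(b) Let $\lambda$ be the largest number $2^{-k}\le E$ with $k\ge0$, so that $1/\lambda\le1+2/E$. The cell of side $\lambda$ containing $x$ is admissible, and hence lies in the cell selected. Let $\rho$ be the distance from $x$ to its boundary. Given $E$, the position of $x$ relative to this cell is uniform. So the law of $\rho$ depends only on $d$, and
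\[
\PP(\rho<r)\le\PP(E<r)+2dr\int_r^\infty(1+2/u)e^{-u}\,du\le r+2dr\big(\tfrac32+2\log\tfrac1r\big)\le\omega(r).
\]

(c) We may assume $U_i(x)\le U_i(y)$. By (a), $q_i(y,\cdot)\ge q_i(x,\cdot)$ on the boxes containing $y$. The distance is therefore at most $q_i(x,\{K:y\notin K\})\le\omega(r)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gap}]
In $L^2(\tilde\pi)$, let $\Pi$ be the conditional expectation given $z$, and $\Pi'$ the conditional expectation given all boxes. On functions of $z$, the operator $P=\Pi\Pi'\Pi$ is a $\pi$-reversible kernel. It draws all boxes at $z$ and then a uniform point of their intersection.

Choose $r=c/(md\log(2md))$ so that $m\,\omega(r)\le1/2$. By Lemma~\ref{lem:box}(c), \eqref{eq:flow} holds with $\Omega=\X$. Let $\pi(S)\le1/2$. Either $\pi(S_3)\ge\pi(S)/2$, or both $S_1$ and $S_2$ have measure at least $\pi(S)/2$ and \eqref{eq:iso} applies. In both cases $Q(S)\ge\psi r\,\pi(S)/16$. So $P$ has spectral gap at least $\gamma:=c\psi^2r^2\le1$.

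Let $g\in L^2(\tilde\pi)$ have mean zero. Then
\[
\gamma\|\Pi g\|^2\le\|\Pi g-\Pi'\Pi g\|^2\le2\|g-\Pi'g\|^2+2\|g-\Pi g\|^2,
\]
and therefore
\begin{equation}\label{eq:two}
\tfrac\gamma3\|g\|^2\le\|g-\Pi g\|^2+\|g-\Pi'g\|^2 .
\end{equation}

The redraw step is the operator $\mathsf R=\prod_i((1-p_i)I+p_i\Pi_i)$, where $\Pi_i$ averages over $K_i$. The boxes are independent given $z$, so the $\Pi_i$ are commuting orthogonal projections with product $\Pi$. Thus $\mathsf R$ is self-adjoint, fixes the range of $\Pi$, and has norm at most $1-\alpha$ on its orthogonal complement.

Let $\mathsf F$ be the operator of the step~\eqref{eq:ref}, and let $v\ge\alpha/m$ be its variance. The Neumann cosines of a box are unchanged by composition with $\fold$, so they diagonalize this step. All sides are at most $1$, so all nonzero frequencies exceed $3$. By~\eqref{eq:lift}, $\mathsf F$ is therefore self-adjoint, fixes the range of $\Pi'$, and has norm at most $e^{-v}$ on its orthogonal complement.

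Both steps thus preserve $\tilde\pi$, and a density $1+f$ becomes $1+\mathsf Fg$ with $g=\mathsf Rf$. By~\eqref{eq:two},
\[
\|f\|^2-\|\mathsf Fg\|^2\ge\alpha\|g-\Pi g\|^2+\frac\alpha m\|g-\Pi'g\|^2\ge\frac{\alpha\gamma}{3m}\|\mathsf Fg\|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cons}]
Work in one coordinate, with states $x_i\in[a_i,b_i]$ and with $\Delta$ denoting their range. Put $a=\max_ia_i$ and $b=\min_ib_i$, so that $a-b\le g$. For $y\ge a$ and $t\le u\le t+D$, define the vector
\[
v(u)=(y+\sigma)\mathbf 1+W^t(u)+A(u-1)\cdots A(t)\,(x(t)-y\mathbf 1)_+ .
\]
Then $v(t)\ge x(t)$, $v(u+1)=A(u)v(u)+n(u)$ and $v_i(u)\ge a_i$. Since $\clip_{[a_i,b_i]}(z)\le\max\{z,a_i\}$, induction gives $x(u)\le v(u)$. A symmetric lower bound holds for every $y\le b$.

Let $x^+$ and $x^-$ be the largest and smallest states at time $t$. Then $x^+\ge a$ and $x^-\le b$. The choices $y=x^\pm$ show that $\Delta(u)\le\Delta(t)+4\sigma$.

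Next take $y^+=\max\{a,x^-\}$ and $y^-=\min\{b,y^+\}$. Both lie in $[x^-,x^+]$, and $0\le y^+-y^-\le g$. Some entry of $(x(t)-y^+\mathbf 1)_+$ vanishes, so Assumption~\ref{as:net} gives
\[
\max_ix_i(t+D)\le y^++2\sigma+(1-\delta)(x^+-y^+).
\]
Likewise $\min_ix_i(t+D)\ge y^--2\sigma-(1-\delta)(y^--x^-)$. Subtracting,
\[
\Delta(t+D)\le(1-\delta)\Delta(t)+\delta g+4\sigma .
\]
Iterate this $\lfloor k/D\rfloor$ times, and use the first bound for the remaining rounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Work in one coordinate and one round, with $a_i,b_i,a,b$ as above. By~\eqref{eq:w}, the $w(t+1)$-average of the states before clipping is $\bar X(t)+\zeta(t)$. So $\bar X-Z$ can increase in only two ways.

First, clipping may move some agent $i$ upward. Then $X_i(t+1)=a_i\le Z(t+1)$, and so $\bar X(t+1)-Z(t+1)\le2\eta$.

Second, folding may move $Z$ downward. Then $b<Z(t)+\zeta(t)\le b+\eta$. As $\fold$ is $1$-Lipschitz, $Z(t+1)\ge b-\eta$. An agent with $b_i=b$ has $X_i(t+1)\le b$, and so $\bar X(t+1)-Z(t+1)\le3\eta$.

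Hence in each round $\bar X-Z$ either does not increase or ends at a value at most $3\eta$. The same holds for $Z-\bar X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Put $\epsilon=mdT\ell^5\sqrt{D\alpha}/\delta$. We may assume that $\epsilon$ is smaller than a suitable constant, since otherwise the asserted bound exceeds the diameter $2R$. Then $\alpha$ is small, and $m,d,R,T,D$ and $1/\delta$ are all at most $1/\alpha$. Set
\[
\sigma=\ell\sqrt{D\alpha},\quad\eta=\frac{9\sigma}\delta,\quad J=D\Big\lceil\frac1\delta\log\frac{2R}\sigma\Big\rceil,\quad r=\frac{c_1}{md\ell^2},\quad N=\Big\lceil\frac{C_1T\ell^3}\alpha\Big\rceil,
\]
with $c_1$ small and then $C_1$ large. For small $\epsilon$ we have $r\ge2\eta$. The initial state is arbitrary, so by conditioning on the state at time $t-3N$ it suffices to treat $t=3N$.

\emph{Step 1: a good event.} Divide $[0,N)$ into blocks of $\lceil\log(4m)/\alpha\rceil$ rounds, discarding any remainder. Call a block \emph{good} if every agent redraws in it and all its margins are at least $r$. Let $\mathcal A$ be the event that, up to time $3N$:
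\begin{enumerate}
\item the noise is $\sigma$-bounded;
\item all redraws are at least $J$ rounds from each other and from time $0$;
\item all margins are at least $2\eta$;
\item at least $4R/r$ blocks are good, and every agent redraws during $[N,2N)$.
\end{enumerate}
Each coordinate of $W_i^t(u)$ is a centered Gaussian of variance at most $C_0D\alpha$. So item 1 fails with probability at most $6NDmd\,e^{-\ell^2/(2C_0)}\le\alpha$.

The expected number of redraws is at most $\bar n=3NC_0m\alpha\le CmT\ell^3$. So item 2 fails with probability at most $(\bar n+1)C_0m\alpha J\le C\epsilon\,m\sqrt{D\alpha}\le C\epsilon$. Item 3 fails with probability at most $\bar n\,\omega(2\eta)\le C\epsilon$.

By Lemma~\ref{lem:box}(b), the margins are independent of each other and of the redraw times. A given block misses some agent with probability at most $1/4$. It contains a margin below $r$ with probability at most $2C_0m\log(4m)\,\omega(r)\le1/4$. The blocks are thus good independently, each with probability at least $1/2$. There are at least $cC_1T\ell^2\ge16R/r$ of them. By Hoeffding's inequality and the bound $m(1-\alpha)^N\le\alpha$, item 4 fails with probability at most $2\alpha$. Altogether $\PP(\mathcal A^c)\le C\epsilon$.

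\emph{Step 2: the boxes come to overlap.} Work on $\mathcal A$. Consider a redraw by agent $j$ with margin $\rho$, and let $g=\max_{i,k}\dist(K_i,K_k)$ just before it. By item 2 and Lemma~\ref{lem:cons}, $\Delta\le g+\eta$ at that time. The new box $K_j$ is therefore within $(g+\eta-\rho)_+$ of every $X_k$, and hence of every $K_k$.

It follows that $g$ never increases. Over a good block every box is redrawn, so $g$ falls by at least $r/2$ or reaches zero. By item 4, $g=0$ from time $N$ on. At every later redraw $\Delta\le\eta$, and so Lemma~\ref{lem:cons} gives
\begin{equation}\label{eq:delta}
\Delta(t)\le2\eta\qquad(2N\le t\le3N).
\end{equation}

Every redrawn box has sides at least $2\eta$. A box $K_j$ redrawn from time $N$ on contains $\{y\in K_k:|y-X_k|\le\eta\}$ for every $k$. Hence at time $2N$ all pairwise intersections have sides at least $\eta$. In each coordinate, the intersection of all the intervals is the intersection of two of them. So $\bigcap_iK_i$ has sides at least $\eta$. By~\eqref{eq:delta} it lies within distance $2\eta$ of $X_1(2N)$. Consequently the set
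\[
V=\Big\{z\in\bigcap_iK_i:\ |z-X_1(2N)|\le3\eta\Big\}
\]
has volume at least $\eta^d$. This conclusion uses only the conditions on rounds before $2N$. Let $\mathcal A_0\supseteq\mathcal A$ be the event that those conditions hold.

\emph{Step 3: starting the reference chain.} We start the reference chain at time $2N$. On $\mathcal A_0$, give it the agents' boxes and let $Z(2N)$ be uniform on $V$. Off $\mathcal A_0$, draw its state from $\tilde\pi$.

Given the past, a box drawn by agent $i$ has law at most $e^{\max U_i}\nu_i$, by Lemma~\ref{lem:box}(a). Condition on the redraw times, and apply this bound to each agent's last redraw before $2N$, in reverse chronological order. It follows that the joint law of the boxes, restricted to $\mathcal A_0$, is at most $\prod_ie^{\max U_i}\nu_i$. Moreover $\mathcal Z\le(2R)^d\prod_ie^{-\min U_i}$ and $\max U_i-\min U_i\le2R$. By~\eqref{eq:lift}, the initial density of the reference chain with respect to $\tilde\pi$ is at most
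\[
1+(2R/\eta)^de^{2mR}\le e^{CmdR\ell}.
\]
For $C_1$ large, Lemma~\ref{lem:gap} now gives $\TV(\mathrm{Law}(Z(3N)),\pi)\le\alpha$.

\emph{Step 4: coupling.} From time $2N$ on, drive both processes with the same noises and redraw times. At each redraw, couple $q_i(X_i(t),\cdot)$ and $q_i(Z(t),\cdot)$ maximally, using fresh randomness. Each process keeps its own law.

On $\mathcal A$ we have $|\bar X(2N)-Z(2N)|\le5\eta$. By~\eqref{eq:delta} and Lemma~\ref{lem:track}, $\max_i|X_i(t)-Z(t)|\le7\eta$ for as long as the boxes have agreed. A first disagreement on $\mathcal A$ must therefore occur at a redraw with $|X_i(t)-Z(t)|\le7\eta$. By Lemma~\ref{lem:box}(c), this has probability at most $\bar n\,\omega(7\eta)\le C\epsilon$.

Finally, change $Z(3N)$ on an event of probability at most $\alpha$ to obtain $Z\sim\pi$. Then
\[
\E\max_i|X_i(3N)-Z|\le7\eta+2R(C\epsilon+\alpha)\le CR\epsilon .
\]

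With common noise, $W_i^t(u)=n(t)+\dots+n(u-1)$ and $\zeta(t)=n(t)$, whatever the matrices are. So neither $\PP(\mathcal A)$ nor the transition law of the reference chain depends on them. The vectors $w(t)$ are otherwise used only in the pathwise Lemma~\ref{lem:track}. The proof therefore applies to adaptively chosen matrices as well.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Apply Theorem~\ref{th:main} to each stage. In (a), stage $k$ is long enough for all large $k$. The error is $O(k^52^{-k/2})$, and $t_k$ is of order $k^42^k$.

In (b), the rescaled radius is $\sqrt k\,R$, and the general bound on $\psi$ gives $T=e^{O(\sqrt k)}$. Again the stages are eventually long enough, and the error tends to zero. Since $U$ is continuous, its mean under the law proportional to $e^{-\sqrt k\,U}$ tends to $\min_\X U$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:noise}]
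The iteration is~\eqref{eq:alg} with matrices $(1-\theta)I+\theta A(t)$ and with $\alpha$ of order $\theta^2$. It suffices to verify Assumption~\ref{as:net} with $D=O(1/\theta)$ and with $\delta$ independent of $\theta$.

Let $\theta\le1/2$ and $k=\lceil1/\theta\rceil$, and follow one column of the matrix product. Over a stretch of $k$ windows, each entry retains at least a fraction $(1-\theta)^{kB}\ge8^{-B}$ of its value. Suppose that at the start of the stretch the entries are at least $\beta$ on a nonempty proper set $S$ of agents. Every window contains an edge leaving $S$. So some agent outside $S$ hears from $S$ in at least $k/m$ rounds, and its entry ends at least at $(k/m)\theta a8^{-2B}\beta\ge a8^{-2B}\beta/m$.

Any $D=mkB$ consecutive rounds consist of $m-1$ such stretches and $kB$ other rounds. Hence we can take $\delta=8^{-B}(a8^{-2B}/m)^{m-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:veto}]
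Normalize $\inf U_i=0$. A proposal is accepted with probability $\exp(-\sum_i(U_i(y)-U_i(x))_+)$. Multiplied by $e^{-U(x)}$, this is symmetric in $x$ and $y$. So the chain is $\pi$-reversible, whatever the graphs are.

\emph{The start.} Smoothness gives $\|\nabla U_i\|^2\le2L_iU_i$, and hence $\sum_i\|\nabla U_i\|\le\sqrt{2\kappa U}$. With $x^*$ the minimizer of $U$, it follows that
\[
\tfrac12\|x-x^*\|^2\le U(x)\le2\Lambda+\kappa\|x\|^2 .
\]
The initial density with respect to $\pi$ is thus at most $M=(2\kappa)^{d/2}e^{2\Lambda}\le e^{2\Gamma}$. The same bound holds for the density $f_k$ after $k$ steps.

\emph{Conductance.} Let $\Omega=\{U\le C_2\Gamma\}$ and $h^{-2}=512\,C_2\kappa\Gamma$, with $C_2$ large. Convexity and a dilation about $x^*$ give $\int e^{(U-U(x^*))/2}d\pi\le2^d$. Since $U(x^*)\le\Lambda$, we obtain $\beta:=\pi(\Omega^c)\le e^{(1-C_2/2)\Gamma}$.

A proposal from $x\in\Omega$ is rejected with probability at most
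\[
\E\sum_i(U_i(y)-U_i(x))_+\le h\sqrt{2\kappa U(x)}+\tfrac12\kappa h^2d\le\tfrac18 .
\]
Proposal laws from points within Euclidean distance $h/2$ are within $1/4$ in total variation. So~\eqref{eq:flow} holds with $r=h/2$ for the kernel without the holding step, and holding only halves $Q$.

Let $\pi(S)=v\le1/2$. Either $\pi(S_3)\ge v/2$ or $\pi(S_1)\ge v/2$. In the second case we use the Gaussian isoperimetric inequality for $1$-strongly log-concave measures~\cite{BL}. With $\Phi$ the standard normal distribution function, it gives
\[
\pi(S_3)\ge\Phi\big(\Phi^{-1}(\pi(S_1))+h/2\big)-\pi(S_1)\ge c\,hv\sqrt{\log(1/v)} .
\]
In both cases
\[
Q(S)\ge\phi(v)v-\beta,\qquad\phi(v)=c\min\big\{1,h\sqrt{\log(1/v)}\big\},
\]
where $c\le1$ does not depend on $C_2$.

Let $\mathcal E$ be the Dirichlet form of the chain. Suppose that $0\le g\le M$ and $\pi(g>0)\le v\le1/2$. Integrating the last bound over the level sets of $g^2$ and applying Cauchy--Schwarz gives $\phi(v)\|g\|^2-M^2\beta\le\sqrt{2\mathcal E(g)}\,\|g\|$. Therefore
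\begin{equation}\label{eq:profile}
\mathcal E(g)\ge\tfrac12\phi(v)^2\|g\|^2-M^2\beta .
\end{equation}
Note that $M^2\beta/(h^2\varepsilon^2)\le512\,C_2e^{(9-C_2/2)\Gamma}$. Since $\Gamma\ge1$, this is as small as we like for $C_2$ large.

\emph{Mixing.} Let $V_k=\|f_k\|^2\le M$. As the chain is lazy, $V_k-V_{k+1}\ge\mathcal E(f_k)$. While $V_k\ge8$, apply~\eqref{eq:profile} to $g=(f_k-V_k/4)_+$. This function satisfies $\pi(g>0)\le4/V_k$, $\|g\|^2\ge V_k/2$ and $\mathcal E(g)\le\mathcal E(f_k)$. Since $h^2\log M\le1$, we obtain
\[
V_{k+1}\le(1-ch^2\log V_k)V_k .
\]
So $V_k<8$ after $Ch^{-2}\log(2\Gamma)$ steps. Next apply~\eqref{eq:profile} to the positive and negative parts of $f_k$ minus its median. This gives
\[
V_k-V_{k+1}\ge ch^2(V_k-1)-2M^2\beta .
\]
So $\chi^2=V_k-1\le\varepsilon^2$ after $Ch^{-2}\log(1/\varepsilon)$ further steps. Each step takes $D$ rounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
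We use the gap-Hamming theorem~\cite{CR}. Alice holds $x\in\{\pm1\}^n$ and Bob holds $y\in\{\pm1\}^n$, with $|\langle x,y\rangle|\ge\sqrt n$. To find the sign of $\langle x,y\rangle$ with error probability at most $1/3$, they must exchange $\Omega(n)$ bits, even with shared randomness. Take $n=\lfloor\kappa\Lambda/3000\rfloor$.

\emph{The network.} There are three hubs $\mathsf a,\mathsf b,\mathsf c$, and $4n$ possible leaves $(j,p,q)$ with $1\le j\le n$ and $p,q\in\{\pm1\}$. The leaf $(j,p,q)$ is heard by $\mathsf a$ if $p=x_j$, and by $\mathsf b$ if $q=y_j$. It is absent if neither holds. Thus $m=3n+3$ for all inputs. The hub $\mathsf c$ hears $\mathsf a$ and $\mathsf b$, and everybody hears $\mathsf c$. This graph has diameter at most $3$. Its edges are active only in every $\lfloor D/3\rfloor$-th round, so the flooding time is at most $D$.

\emph{The potentials.} Let $F(u)=u^2/2$ for $|u|\le1$ and $F(u)=|u|-1/2$ otherwise. Put $r=\sqrt{\Lambda/\kappa}\ge1$. Every agent has the term $\|z\|^2/(2m)$, and the leaf $(j,p,q)$ has in addition
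\[
\frac{9r}{\sqrt n}\,F\Big(\frac{z_1}r-2pq\Big).
\]
These potentials are nonnegative and convex. Also $\sum_iL_i\le1+27\sqrt n/r\le\kappa$ and $U(0)\le41r\sqrt n\le\Lambda$. So the problem lies in $\mathcal C(\kappa,\Lambda)$.

For each $j$, the values $pq$ of the three leaves present sum to $-x_jy_j$. Up to a constant, the potential of $z_1$ is therefore a convex function that equals
\[
\tfrac12z_1^2+9n^{-1/2}\langle x,y\rangle\,z_1\qquad\text{on }[-1,1].
\]
If $\langle x,y\rangle\ge\sqrt n$, this function is at least $9z_1$ on $[0,\infty)$ and at most $0$ on $[-1,0]$. Hence $\pi(z_1\ge0)\le1/10$. The other case is symmetric. So the output of $\mathsf c$ reveals the sign of $\langle x,y\rangle$ with error probability at most $1/5$.

\emph{The simulation.} Alice simulates $\mathsf a$ and Bob simulates $\mathsf b$. Using shared randomness, both simulate $\mathsf c$ and all $4n$ possible leaves. They can do this because a leaf hears only $\mathsf c$, its potential does not depend on $(x,y)$, and no agent is told who hears it. They need to exchange only the messages of $\mathsf a$ and $\mathsf b$, which is $2b$ bits per active round. An algorithm that runs for $t$ rounds must therefore satisfy $2bt/\lfloor D/3\rfloor\ge cn$.
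\end{proof}

\end{document}
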